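# Why One Likelihood Ratio Suffices for the Forget-Only Memorization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A forget-only unlearner must imitate retraining using nothing but the trained model and the examples to be deleted. The main theorem of *Why Forget-Only Unlearning Needs Memorization* says that the model must then carry nearly all the entropy of the retraining targets. We give a short proof of this theorem from the definitions. We write down one random variable of mean at most one, take its expected logarithm, and bound the remaining error term by Hölder's inequality. The argument does not invoke the chain rule, data processing, Fano's inequality, or any auxiliary lemma. It covers randomized learners and random requests, and gives the sharper constant of the paper's arXiv version. Changing the weights in the same random variable proves the continuous version of the theorem. For deterministic learners, it also gives a penalty that does not depend on the size of the model space.

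## 1. Introduction

The holder of a trained model may be asked to remove some training examples long after the rest of the data has been discarded. Machine *unlearning* (Cao & Yang, 2015) seeks a procedure whose output resembles a model that never saw those examples. In the *forget-only* setting, the procedure $\bar{\mathcal A}$ has just two inputs: the trained model $M=\mathcal A(S)$ and the forget set $U$.

The paper *Why Forget-Only Unlearning Needs Memorization* bounds from below the mutual information $I(M;S)$ that such a procedure requires. We refer to both its workshop version (Anonymous, 2026), whose numbering we use, and its arXiv version (Radić et al., 2026), which sharpens the error term.

**Theorem 1.1** (Informal; Anonymous, 2026; Radić et al., 2026)**.** *Suppose $\bar{\mathcal A}$ is an $(\alpha,\varepsilon)$-Rényi unlearner that rarely alters a model when nothing is deleted. Then any requests $U_1,\dots,U_K$, with targets $W_i=\mathcal A(S\setminus U_i)$, satisfy*
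$$I(M;S)\ \ge\ \sum_{i=1}^K H(W_i\mid W_{<i},U_{\le i})-K\cdot\mathrm{err}.$$

The known proof has three layers. A proposition lower bounds $I(M;S)$ by a sum of conditional mutual informations, using data processing and the chain rule. A lemma bounds the probability of failing to recover a target. Fano's inequality then turns that probability into a bound on each summand. Yet no conditional mutual information appears in the statement. So we ask: *Can the inequality be read off directly from the definitions of its two sides?*

It can. Imagine a gambler who is offered fair odds on each target in turn, and who bets by running the unlearner on some model $v$. For a fixed $v$, the gambler cannot gain in expectation. Using the trained model $M$ in place of $v$ is a change of measure, whose expected logarithm is $I(M;S)$ by definition. The expected logarithms of the odds are the conditional entropies, again by definition. One application of Jensen's inequality therefore relates all of these quantities at once.

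Section 3 gives the complete proof and a stronger bound for deterministic learners. Section B treats continuous model spaces. The betting viewpoint is classical, and Section 4 records what we borrow.

## 2. Preliminaries

We work in the model of Anonymous (2026). The data space is arbitrary. The model space $\mathcal W$ has $N$ elements, where $2\le N<\infty$, except in Section B. The learner $\mathcal A$ maps a dataset to a model, and the unlearner $\bar{\mathcal A}$ maps a model and a forget set to a model. Both may be randomized, and every call uses its own independent coins. A pair $(s,u)$ is *admissible* if $u\subseteq s$ and $|u|\le m$. Logarithms are natural, and $h$ is the binary entropy function.

**Rényi divergence.** For $\alpha>1$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q[(dP/dQ)^\alpha]$, with value $\infty$ if the density does not exist. Put $\gamma=(\alpha-1)/\alpha$.

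**Definition 2.1.** For $\varepsilon<\infty$, the pair $(\mathcal A,\bar{\mathcal A})$ satisfies *$(\alpha,\varepsilon)$-Rényi unlearning (RU)* if, for every admissible $(s,u)$, the divergence $D_\alpha$ between the laws of $\bar{\mathcal A}(\mathcal A(s),u)$ and $\bar{\mathcal A}(\mathcal A(s\setminus u),\emptyset)$ is at most $\varepsilon$ in both directions.

**Definition 2.2.** The unlearner has *$\eta$-utility on empty requests* if $\mathbb P(\bar{\mathcal A}(w,\emptyset)\ne w)\le\eta$ for all $w\in\mathcal W$.

In the notation of the source paper, $\eta=\Gamma(0)$ for the 0-1 metric. Let $\Delta_{\mathcal A}$ be the supremum, over admissible $(s,u)$, of the probability that two independent runs of $\mathcal A(s\setminus u)$ differ. Set
$$\bar\beta=\min\{1,\ e^{\gamma\varepsilon}(\eta+\Delta_{\mathcal A})^\gamma\},\qquad \tilde\beta=\min\{\bar\beta,\ 1-1/N\}.$$

**Requests and targets.** The dataset $S$ and the requests $U_1,\dots,U_K$ may have any joint law, provided each $(S,U_i)$ is admissible and the whole tuple is independent of the algorithms' coins. We write
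$$M=\mathcal A(S),\qquad W_i=\mathcal A(S\setminus U_i),\qquad T_i=\bar{\mathcal A}(M,U_i).$$

**Information.** Let $\mu(v)=\mathbb P(M=v)$ and $\mu(v\mid S)=\mathbb P(M=v\mid S)$. For a random model $W$ and any random variable $\mathcal H$, let $p(w)=\mathbb P(W=w\mid\mathcal H)$. From information theory we need only the definitions
$$I(M;S)=\mathbb E\log\frac{\mu(M\mid S)}{\mu(M)},\qquad H(W\mid\mathcal H)=\mathbb E\log\frac1{p(W)}.\tag{1}$$
The probabilities in (1) are almost surely positive, and their logarithms are integrable because $\mathcal W$ is finite.

## 3. Memorization from One Likelihood Ratio

We prove the theorem in the form given by Radić et al. (2026, Section 4.1).

**Theorem 3.1.** *Let $(\mathcal A,\bar{\mathcal A})$ satisfy $(\alpha,\varepsilon)$-RU, and let $\bar{\mathcal A}$ have $\eta$-utility on empty requests. For every permutation $\pi$ of $[K]$,*
$$I(M;S)\ \ge\ \sum_{i=1}^K H\big(W_{\pi(i)}\mid W_{\pi(<i)},U_{\pi(\le i)}\big)-K\big(h(\tilde\beta)+\tilde\beta\log(N-1)\big).$$

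Since $h\le\log 2$ and $\tilde\beta\le\bar\beta$, this implies Theorem 4.3 of the workshop version, whose penalty is $K(\log2+\bar\beta\log(N-1))$.

*Proof.* Relabel the requests so that $\pi$ is the identity. Put $\mathcal H_i=(W_{<i},U_{\le i})$, $p_i(w)=\mathbb P(W_i=w\mid\mathcal H_i)$, and $b=\tilde\beta$. We may assume $\eta>0$, and hence $b>0$, because the case $\eta=0$ follows by letting $\eta\downarrow0$.

For $v\in\mathcal W$, let $T_i(v)$ be $\bar{\mathcal A}(v,U_i)$ run with the coins of $T_i$, so that $T_i(M)=T_i$. Define
$$q_i(w\mid v)=\begin{cases}1-b,& w=T_i(v),\\[2pt] \dfrac{b}{N-1},& w\ne T_i(v),\end{cases}\qquad Z(v)=\prod_{i=1}^K\frac{q_i(W_i\mid v)}{p_i(W_i)},\qquad R=\frac{\mu(M)}{\mu(M\mid S)}\,Z(M).$$

*Step 1: the mean of $R$.* In this step we fix the unlearner's coins, which does not change the law of $(S,M,U_{\le K},W_{\le K})$. Given $\mathcal H_i$, the first $i-1$ factors of $Z(v)$ are constant, and the $i$-th has mean $\sum_{w:\,p_i(w)>0}q_i(w\mid v)\le1$. Hence $\mathbb EZ(v)\le1$ for every $v$. Given $(S,U_{\le K},W_{\le K})$, the model $M$ has law $\mu(\cdot\mid S)$, so
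$$\mathbb ER=\mathbb E\sum_{v:\,\mu(v\mid S)>0}\mu(v)Z(v)\le1.\tag{2}$$

*Step 2: the logarithm of $R$.* Jensen's inequality gives $\mathbb E\log R\le0$. By (1), this reads
$$I(M;S)\ \ge\ \sum_{i=1}^K H(W_i\mid\mathcal H_i)-\sum_{i=1}^K\mathbb E\log\frac1{q_i(W_i\mid M)}.\tag{3}$$
With $e_i=\mathbb P(T_i\ne W_i)$, the $i$-th subtracted term is
$$(1-e_i)\log\frac1{1-b}+e_i\log\frac{N-1}{b}\;=\;h(b)+b\log(N-1)+(e_i-b)\log\frac{(N-1)(1-b)}{b}.$$
If $b=1-1/N$, the last logarithm vanishes and we are done. Otherwise it is positive and $b=\bar\beta$, so it suffices to show $e_i\le\bar\beta$.

*Step 3: the error term.* Condition on $S=s$ and $U_i=u$. Let $W'$ be a fresh run of $\mathcal A(s\setminus u)$, and let $Y=\bar{\mathcal A}(W',\emptyset)$. By RU, the law of $T_i$ has a density $\lambda$ with respect to the law of $Y$, and $\mathbb E[\lambda(Y)^\alpha]\le e^{(\alpha-1)\varepsilon}$. Each of $T_i$ and $Y$ is independent of $W_i$, so Hölder's inequality gives
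$$\mathbb P(T_i\ne W_i)=\mathbb E\big[\lambda(Y)\,\mathbb I\{Y\ne W_i\}\big]\le e^{\gamma\varepsilon}\,\mathbb P(Y\ne W_i)^\gamma\le e^{\gamma\varepsilon}(\eta+\Delta_{\mathcal A})^\gamma.\tag{4}$$
The last inequality holds because $Y\ne W_i$ forces $Y\ne W'$ or $W'\ne W_i$. Averaging over $(s,u)$ gives $e_i\le\bar\beta$. □

In the language of the introduction, $q_i(\cdot\mid v)$ is the gambler's stake, $1/p_i$ is the payout, and $Z(v)$ is the final wealth. The derivation of (3) uses very little about the stakes. With the unlearner's coins fixed, $q_i(\cdot\mid v)$ can be any nonnegative function determined by $(v,U_i)$ with total mass at most one, as long as $\log q_i(W_i\mid M)$ is integrable. Other stakes give other bounds.

**Deterministic learners.** Every learner in the examples of the workshop version is deterministic. For such learners, a better stake removes the dependence on $N$.

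**Corollary 3.2.** *In the setting of Theorem 3.1, suppose $\mathcal A$ is deterministic and $\bar\beta<1$. Then*
$$I(M;S)\ \ge\ \sum_{i=1}^K H\big(W_{\pi(i)}\mid W_{\pi(<i)},U_{\pi(\le i)}\big)-K\log\Big\lfloor\frac1{1-\bar\beta}\Big\rfloor.$$
*In particular, there is no penalty when $\bar\beta<1/2$.*

*Proof sketch.* Bet evenly on the models that the unlearner outputs with probability at least $1-\bar\beta$. There are few of them, and the target is always one of them. The full proof is in Section A. □

For example, the threshold construction in Proposition F.1 of the workshop version uses bins of width $\ell$ and has $m$ entropy terms, each equal to $\log\ell$. Corollary 3.2 gives the necessary condition $I(M;S)\ge m\log\ell$ throughout the range $\bar\beta<1/2$.

**Randomized learners.** The corollary needs determinism. Let $\mathcal A$ ignore its input and return a fixed model with probability $1-\delta$, and a uniformly random other model otherwise. Let $\bar{\mathcal A}(v,u)=v$. Then $\varepsilon=\eta=0$, $\bar\beta\le(2\delta)^\gamma$, and $I(M;S)=0$, while every entropy term equals $h(\delta)+\delta\log(N-1)$. So a penalty that grows with $\log N$ is unavoidable in the generality of Theorem 3.1.

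## 4. Related Work and Discussion

The closest work is the source paper, to which Theorems 3.1 and B.1 are due. We know of no proofs other than those in its two versions. The workshop proof uses data processing twice and the chain rule twice in Proposition B.4. It introduces optimal decoders, transfers one event for each value of the target (Lemma B.2), and recombines these bounds by Jensen's inequality (Lemma 4.2). It then removes conditioning from an entropy, applies data processing again, and invokes Fano's inequality. The main text of the arXiv version dispenses with the decoders, but keeps the decomposition proposition, the recovery lemma, and the Fano step.

Here, Steps 1 and 2 replace both the decomposition and the Fano step, and no intermediate information quantity is formed. Step 3 keeps the source's idea of comparing two independent retraining runs. We shorten that argument to one line by changing measure for the pair $(T_i,W_i)$ at once. This use of Hölder's inequality is the standard probability-preservation argument for Rényi divergence (Mironov, 2017, Proposition 10). The counting in Corollary 3.2 is the packing argument that Radić et al. (2026, Section 3) use for their impossibility theorem. What we add is its use inside the memorization bound.

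The tools themselves are old. Kelly (1956) and Barron & Cover (1988) showed that side information increases expected log wealth by at most the mutual information. Inequality (3) is a sequential instance of that principle, and also of the variational bound of Barber & Agakov (2003). The two-valued stake is the test channel from a folklore proof of Fano's inequality; see Scarlett & Cevher (2019) for a survey of that inequality and Duchi & Wainwright (2013) for its distance-based forms. Our contribution is to assemble these ideas into a single ratio that yields the whole theorem.

Other lower bounds for unlearning concern space complexity (Ghazi et al., 2023; Cherapanamjeri et al., 2025) or risk under partial information (Cheng et al., 2026). We do not revisit these, nor the separate impossibility theorem of the source paper. One question remains from Section 3: for randomized learners, can the coefficient of $\log N$ be made to depend on $\Delta_{\mathcal A}$ alone when $\bar\beta<1/2$?

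## Impact Statement

This note simplifies a theoretical limit on data deletion and introduces no new system. A proof that is easier to check may help readers assess claims about what deletion procedures can guarantee.

## References

Anonymous. Why forget-only unlearning needs memorization. Submission to the ICML workshop *The Impact of Memorization on Trustworthy Foundation Models*, 2026.

Barber, D. and Agakov, F. The IM algorithm: A variational approach to information maximization. In *Neural Information Processing Systems (NeurIPS)*, 2003.

Barron, A. R. and Cover, T. M. A bound on the financial value of information. *IEEE Transactions on Information Theory*, 34(5):1097–1100, 1988.

Cao, Y. and Yang, J. Towards making systems forget with machine unlearning. In *IEEE Symposium on Security and Privacy*, 2015.

Cheng, X., Shomorony, I., and Zhao, H. Retain-forget limits and tradeoffs in machine unlearning with partial information. arXiv:2612.40003, 2026.

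Cherapanamjeri, Y., Garg, S., Rajaraman, N., Sekhari, A., and Shetty, A. The space complexity of learning-unlearning algorithms. In *Conference on Learning Theory (COLT)*, 2025.

Duchi, J. C. and Wainwright, M. J. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., Sekhari, A., and Zhang, C. Ticketed learning-unlearning schemes. In *Conference on Learning Theory (COLT)*, 2023.

Kelly, Jr., J. L. A new interpretation of information rate. *Bell System Technical Journal*, 35(4):917–926, 1956.

Mironov, I. Rényi differential privacy. In *IEEE Computer Security Foundations Symposium (CSF)*, 2017.

Radić, L., Singhal, V., and Sanyal, A. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.

Scarlett, J. and Cevher, V. An introductory guide to Fano's inequality with applications in statistical estimation. arXiv:1901.00555, 2019.

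## A. Deferred Proof from Section 3

*Proof of Corollary 3.2.* Again take $\pi$ to be the identity. Let $L=\lfloor1/(1-\bar\beta)\rfloor$ and
$$C(v,u)=\{w\in\mathcal W:\ \mathbb P(\bar{\mathcal A}(v,u)=w)\ge1-\bar\beta\}.$$
Probabilities sum to one, so $|C(v,u)|\le L$. Since $\mathcal A$ is deterministic, conditioning on $(S,U_i)$ fixes both $M$ and $W_i$. Thus (4) says that $W_i\in C(M,U_i)$.

Apply (3) with $q_i(w\mid v)=\mathbb I\{w\in C(v,U_i)\}/L$. These stakes have total mass at most one and satisfy $q_i(W_i\mid M)=1/L$. Each subtracted term therefore equals $\log L$. □

The corollary is at least as strong as Theorem 3.1 whenever the theorem's bound is positive. Indeed, positivity requires $\bar\beta<1-1/N$, since otherwise the penalty per request is $\log N$. If $\bar\beta=0$, both penalties vanish. If $0<\bar\beta<1-1/N$, then $(N-1)/\bar\beta\ge1/(1-\bar\beta)$, and so
$$h(\bar\beta)+\bar\beta\log(N-1)=(1-\bar\beta)\log\frac1{1-\bar\beta}+\bar\beta\log\frac{N-1}{\bar\beta}\ \ge\ \log\frac1{1-\bar\beta}\ \ge\ \log L.$$

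## B. Continuous Model Space

The same three steps prove Theorem G.3 of the workshop version. Let $\mathcal W\subseteq\mathbb R^d$ be a Borel set with a norm $\phi$. The unlearner has *$(\phi,\Gamma)$-utility on empty requests* if $\mathbb P(\phi(\bar{\mathcal A}(w,\emptyset)-w)>r)\le\Gamma(r)$ for all $w\in\mathcal W$ and $r\ge0$. Let $\Delta_{\mathcal A}(r)$ be the supremum, over admissible $(s,u)$, of the probability that two independent runs of $\mathcal A(s\setminus u)$ are more than $r$ apart.

Mutual information is now $I(M;S)=\mathbb E\log f(M,S)$, where $f$ is the density of $P_{M,S}$ with respect to $P_M\otimes P_S$. It is infinite if no such density exists.

**Theorem B.1.** *Let $(\mathcal A,\bar{\mathcal A})$ satisfy $(\alpha,\varepsilon)$-RU, and let $\bar{\mathcal A}$ have $(\phi,\Gamma)$-utility on empty requests. Fix $0\le r<\rho$ and a permutation $\pi$, and put*
$$\bar\beta_{\rho,r}=\min\big\{1,\ e^{\gamma\varepsilon}(\Gamma(\rho-r)+\Delta_{\mathcal A}(r))^\gamma\big\},\qquad a_i=\sup_{w\in\mathcal W}\mathbb P\big(\phi(W_{\pi(i)}-w)\le\rho\mid W_{\pi(<i)},U_{\pi(\le i)}\big).$$
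*Then, with the convention $0\cdot\infty=0$,*
$$I(M;S)\ \ge\ (1-\bar\beta_{\rho,r})\sum_{i=1}^K\mathbb E\log\frac1{a_i}-K\log2.$$

*Proof.* Take $\pi$ to be the identity and assume $I(M;S)<\infty$. Countably many $\rho$-balls centred in $\mathcal W$ cover $\mathcal W$, so $0<a_i\le1$. With $\mathcal H_i$ and $T_i(v)$ as in Section 3, define
$$J_i(v)=\mathbb I\{\phi(W_i-T_i(v))\le\rho\},\qquad Z(v)=\prod_{i=1}^K\tfrac12\,a_i^{-J_i(v)},\qquad R=\frac{Z(M)}{f(M,S)}.$$

*Step 1.* Fix the unlearner's coins. Given $\mathcal H_i$, the first $i-1$ factors of $Z(v)$ are constant, and $J_i(v)=1$ with probability at most $a_i$. The $i$-th factor therefore has conditional mean at most $\frac12(1+a_i/a_i)=1$, and $\mathbb EZ(v)\le1$.

Let $X=(S,U_{\le K},W_{\le K})$. Since $M$ is independent of $X$ given $S$, the function $f(v,s)$ is also the density of $P_{M,X}$ with respect to $P_M\otimes P_X$. Hence $\mathbb ER\le\int\mathbb EZ(v)\,P_M(dv)\le1$.

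*Step 2.* From $\log R\le R-1$ we get $\log Z(M)\le\log f(M,S)+R-1$. The left side is bounded below and the right side is integrable. Taking expectations gives
$$I(M;S)\ \ge\ \sum_{i=1}^K\mathbb E\Big[J_i(M)\log\frac1{a_i}\Big]-K\log2.\tag{5}$$

*Step 3.* Condition on $(S,\mathcal H_i)$. The coins used for $M$, $T_i$, and $W_i$ are independent of these variables. With $W'$, $Y$, and $\lambda$ as in (4), Hölder's inequality gives
$$\mathbb P(J_i(M)=0)=\mathbb E\big[\lambda(Y)\,\mathbb I\{\phi(Y-W_i)>\rho\}\big]\le e^{\gamma\varepsilon}\big(\Gamma(\rho-r)+\Delta_{\mathcal A}(r)\big)^\gamma,$$
because $\phi(Y-W_i)>\rho$ forces $\phi(Y-W')>\rho-r$ or $\phi(W'-W_i)>r$. Thus $\mathbb E[J_i(M)\mid\mathcal H_i]\ge1-\bar\beta_{\rho,r}$. Since $\log(1/a_i)$ is a nonnegative function of $\mathcal H_i$, substituting this into (5) proves the theorem. □
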